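# A Short Proof that Greedy Sketches Beat Random CountSketch

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu, Liu, Vakilian, Wan and Woodruff proved that choosing the non-zero entries of a CountSketch greedily, rather than at random, reduces the low-rank approximation (LRA) error by a constant factor on spiked and on Zipfian matrices. We give a short, self-contained proof of this theorem. Specifically:

- One argument, made of four elementary lemmas, covers both distributions, any set of candidate weights and any batch size. It needs no perturbation analysis of Gram–Schmidt, and it does not determine the greedy choices after the first $k$ steps.
- We recover the original constants. The dimension required in the spiked model drops from $\Omega(n^6\ell^2)$ to $\Omega(n^4)$, and the Zipfian gap is shown to be $\Omega(\log k)$.
- We also give a short direct proof of the sketch monotonicity theorem for $k$-means from the same paper.

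## 1 Introduction

A standard way to approximate a large matrix $A$ is to form $SA$, where the sketch $S$ has few rows, and to project $A$ onto the row space of $SA$ [Sar06, CW17]. If $S$ is a CountSketch, this product takes one pass over the non-zero entries of $A$.

Indyk, Vakilian and Yuan [IVY19] proposed fitting the non-zero values of $S$ to training data. Liu et al. [LLV+20] went on to learn their positions with a greedy algorithm. Their main guarantee (Theorems 7.1 and 7.2 there) is that, on two families of inputs, the greedy sketch has error smaller by a constant factor than that of a random CountSketch.

The proof in [LLV+20, Appendix C] runs through nineteen numbered statements. It shows, separately for each family, that every heavy row stays alone in its bin. In the spiked model the rows are only nearly orthogonal, so this requires tracking how a Gram–Schmidt basis moves at each step.

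Two observations make that analysis unnecessary. First, the loss of *every* sketch on a matrix with nearly orthogonal rows is within a small relative error of its loss on a diagonal matrix. Second, a greedy step is at least as good as any fixed alternative. We compare it with adding the new row, at the smallest available weight, to the bin of the $k$-th row. The complete proof is in Appendix A.1.

**Related work on learned sketches.** The theorem reappears in the revised version of [LLV+20], whose proof outline follows the original plan, and in [LLL+23]. We are not aware of a shorter proof. Generalization bounds for learned sketches, a different kind of guarantee, are given in [BIW22, SO22]. Logarithmic gaps between learned and random hashing on Zipfian data are known for frequency estimation [AIV19].

Several ingredients below are borrowed. For exactly orthogonal rows and weights $\pm1$, the formula for the loss, its change in one step, and the balls-and-bins lower bound all appear in [LLV+20, Appendix C.2]. Lemma A.3(i) is their Lemma C.6, which we prove by a dimension count. Lemma A.1 is the usual subspace embedding argument [Sar06], with the matrix of row directions as the embedding.

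## 2 Preliminaries

**Definition 2.1 (Sparse sketch, CountSketch).** *A* sparse sketch *is a matrix $S$ with at most one non-zero entry in each column. Row $i$ of the input lies in* bin *$b$ with* weight *$S_{bi}$ if $S_{bi}\neq0$. In a* random CountSketch*, each row $i$ gets a uniform bin $p(i)$ and a uniform weight $v(i)\in\{\pm1\}$, all independently.*

**Notation.** Let $2\le k<n$. As in [LLV+20, Appendix C], sketches for LRA have $k$ rows. The rank constraint then holds automatically, and the loss on $A\in\mathbb R^{n\times d}$ is

$$\mathcal L(S,A):=\min_{\text{rank-}k\ X\in\operatorname{rowsp}(SA)}\|X-A\|_F^2=\min_Y\|A-YSA\|_F^2=\sum_{i}\operatorname{dist}^2(A_i,\operatorname{rowsp}(SA)).$$

All training and test matrices for LRA have the same squared row norms $a_1\ge\dots\ge a_n>0$. We number the rows in the order in which the greedy algorithm visits them.

Write $A=DV$, where $D=\operatorname{diag}(\sqrt{a_1},\dots,\sqrt{a_n})$ and $V$ has unit rows. The *defect* of $A$ is $\delta(A)=\|VV^\top-I\|_2$. It is zero exactly when the rows are orthogonal.

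## 3 Greedy initialization

**Algorithm.** Algorithm 1 is Algorithm 6 of [LLV+20], run in order of non-increasing row norm. The set $\mathcal D_w$ is any finite, non-empty set of non-zero weights. Ties are broken arbitrarily.

---

**Algorithm 1** GREEDY-INIT [LLV+20]

**Require:** a batch $\mathcal B$ of training matrices, candidate weights $\mathcal D_w$

1. $S_0\leftarrow 0\in\mathbb R^{k\times n}$
2. **for** $i=1$ **to** $n$: let $S_i$ minimize $\sum_{B\in\mathcal B}\mathcal L(S,B)$ over all $S=S_{i-1}+w\,e_be_i^\top$ with $w\in\mathcal D_w$, $b\in[k]$
3. **return** $S_g=S_n$

---

Let $S_r\in\mathbb R^{k\times n}$ be a random CountSketch. We bound the greedy and random losses in terms of

$$G=\sum_{i>k}\frac{2a_ka_i}{a_k+a_i}\qquad\text{and}\qquad R=\sum_{i=1}^n a_ic_i,\quad\text{where } c_i=1-\Big(1-\frac1k\Big)^{i-1}.$$

**Theorem 3.1 (Arbitrary row norms).** *Suppose that the first $k$ rows of each $B\in\mathcal B$ are linearly independent. Suppose also that $\delta(A)$ and the average of $\delta(B)$ over $\mathcal B$ are both at most $1/(40n)$. Then*

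$$\mathbf E_{S_r}\mathcal L(S_r,A)\ \ge\ 0.95\,\frac RG\,\mathcal L(S_g,A).$$

**Guarantees for the two distributions.** The results of [LLV+20] follow by estimating $R/G$. In both theorems below, $A$ may be a member of the batch or a fresh sample.

**1. Spiked covariance model.** A matrix from $\mathcal A_{sp}(s,\ell)$ has $s<k$ rows of squared norm $\ell>1$ and $n-s$ unit rows. The row directions are independent and uniform in $\mathbb R^d$.

**Theorem 3.2.** *Draw $A$ and the members of $\mathcal B$ from $\mathcal A_{sp}(s,\ell)$. With probability at least $1-3200n^4/d$,*

$$\mathbf E_{S_r}\mathcal L(S_r,A)\ \ge\ 0.95\Big(1+\frac{0.3(\ell-1)s(s-1)}{k(n-k)}\Big)\mathcal L(S_g,A).$$

*The factor on the right is at least $1+1/\alpha$ whenever*

$$k>4e,\qquad 0.7<\alpha<1,\qquad s\ge\alpha(k-1),\qquad \ell\ge\frac{(4e+1)n}{\alpha k}.\tag{3.1}$$

**2. Zipfian matrices.** A Zipfian matrix has orthogonal rows, grouped into consecutive levels $j$ starting at $0$ or at $1$. (Both conventions occur in [LLV+20].) Level $j$ consists of $2^{j+1}$ rows of squared norm $n^2/4^j$.

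**Theorem 3.3.** *If $A$ and the members of $\mathcal B$ are Zipfian, then*

$$\mathbf E_{S_r}\mathcal L(S_r,A)\ \ge\ 0.21\,(\log_2k-4.5)\,\mathcal L(S_g,A).$$

*The factor on the right exceeds $1.15$ for all $k\ge2^{10}-2$.*

In the stated ranges we therefore have $\mathcal L(S_g,A)\le(1-\eta)\,\mathbf E_{S_r}\mathcal L(S_r,A)$, with $\eta=1/2$ and $\eta=1/8$ respectively.

**Remark 3.4 (Comparison with the original statements).** Theorems 7.1 and 7.2 of [LLV+20] leave the parameter ranges and the expectation over $S_r$ implicit. Their precise forms are Corollaries C.14 and C.19 there.

- Corollary C.14 gives the factor $1+1/\alpha$ under (3.1), with $s=\alpha(k-1)$ and $d=\Omega(n^6\ell^2)$. The condition $k>4e$ enters in the proof of their Lemma C.12. Their calculations treat $\ell$ as a squared norm, as we do. If $\ell$ is read as a norm, apply Theorem 3.2 with $\ell^2\ge\ell$.
- Corollary C.19 gives the factor $1.095$ for $k>2^{10}-2$ and orthogonal rows. Theorem 3.3 holds for every such matrix, symmetric or not.

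**Two complements.** The following statements go beyond those corollaries and are not used in the main proof. The first removes the expectation.

**Proposition 3.5.** *Under (3.1) and the hypotheses of Theorem 3.1, the spiked model satisfies $\mathcal L(S_r,A)\ge(1+1/\alpha)\mathcal L(S_g,A)$ with probability $1-O(1/k)$ over $S_r$. For Zipfian matrices, $\mathcal L(S_r,A)\ge\Omega(\log k)\,\mathcal L(S_g,A)$ with probability $1-O(k^{-1/2})$.*

The second removes near-orthogonality, at the price of averaging over the test matrix.

**Proposition 3.6.** *Let $\mathcal D_w=\{\pm1\}$ and $d\ge k+2$. Suppose that all matrices have independent uniform row directions and that $A$ is independent of $\mathcal B$. Then, for almost every $\mathcal B$,*

$$\mathbf E_{A,S_r}\mathcal L(S_r,A)\ \ge\ \frac14\Big(1-\frac{k+1}d\Big)\frac RG\ \mathbf E_A\mathcal L(S_g,A).$$

For example, Zipfian norms with independent directions give a gap of $\Omega(\log k)$ as soon as $d\ge2k+2$. This includes square matrices of that size.

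## 4 Sketch monotonicity for $k$-means

For a partition $C$ of the rows of $A$ into at most $k$ clusters, let $\operatorname{cost}(C)$ be the sum of squared distances from the rows to their cluster means. Let $C^*$ be an optimal partition. For a subspace $W$, let $C_W$ be an optimal partition of the rows projected onto $W$.

**Theorem 4.1.** *Let $A\in\mathbb R^{n\times d}$ be arbitrary, let $\varepsilon>0$, and let $S$ be a random CountSketch with $m$ rows. With probability at least $1-8(k^2+k/\varepsilon)/m$, every subspace $W\supseteq U:=\operatorname{rowsp}(SA)$ satisfies $\operatorname{cost}(C_W)\le(1+\varepsilon)\operatorname{cost}(C^*)$. In particular,*

$$\operatorname{cost}(C_W)\le(1+\varepsilon)\operatorname{cost}(C_U)\le(1+\varepsilon)^2\operatorname{cost}(C^*).$$

This contains Theorem 6.1 of [LLV+20], which is proved there using coresets and projection-cost preserving sketches. Our proof uses the view of $k$-means as constrained LRA (see [CEM+15]) and applies the regression argument of [Sar06] to the single partition $C^*$.

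## 5 Conclusions

For nearly orthogonal rows, the comparison between greedy and random sketches reduces to two explicit sums of row norms. The spiked and Zipfian guarantees are two evaluations of these sums. The argument does not address strongly correlated rows, where a good sketch may need to put similar rows in the same bin.

## A Missing Proofs

### A.1 Missing Proofs in Section 3: the main theorems

Let $F(S)=\mathcal L(S,D)$ denote the loss on the diagonal matrix.

**Lemma A.1 (Reduction to the diagonal).** *For every $S$, we have $|\mathcal L(S,A)-F(S)|\le\delta(A)F(S)$.*

*Proof:* For any $Y$, we have $A-YSA=MV$ with $M=D-YSD$, and

$$\big|\|MV\|_F^2-\|M\|_F^2\big|=\big|\operatorname{tr}\big(M(VV^\top-I)M^\top\big)\big|\le\delta(A)\|M\|_F^2.$$

Now minimize over $Y$. (If $\delta(A)>1$, the lower bound on $\mathcal L(S,A)$ is trivial.) □

For a sparse sketch $S$, give row $i$ in bin $b$ the *mass* $S_{bi}^2a_i$. Let $m_b$ be the total mass in bin $b$, and let $\mu_b$ be the mass-weighted mean of the squared norms in that bin:

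$$m_b=\sum_iS_{bi}^2a_i,\qquad \mu_b=\frac1{m_b}\sum_iS_{bi}^2a_i^2.$$

Set $\mu_b=0$ if the bin is empty.

**Lemma A.2 (The diagonal loss).** *For every sparse sketch $S$, we have $F(S)=\sum_ia_i-\sum_b\mu_b$.*

*Proof:* The non-zero rows $x_b$ of $SD$ have disjoint supports, so they are orthogonal. Projecting the rows of $D$ onto their span retains squared norm $\sum_b\|Dx_b\|_2^2/\|x_b\|_2^2=\sum_b\mu_b$. □

Put $\delta=1/(40n)$ and $\rho=(1+\delta)/(1-\delta)$.

**Lemma A.3 (The greedy sketch).** *Suppose that the first $k$ rows of each $B\in\mathcal B$ are linearly independent.*

*(i) Algorithm 1 puts rows $1,\dots,k$ in distinct bins.*

*(ii) If also the average defect over $\mathcal B$ is at most $\delta$, then $F(S_g)\le\rho^{n-k}G$.*

*Proof:* (i) Let $i\le k$, and assume that rows $1,\dots,i-1$ lie in distinct bins. Putting row $i$ in an empty bin, with any weight, gives the row space $\operatorname{span}(B_1,\dots,B_i)$. Putting it in an occupied bin gives a subspace of this span of dimension at most $i-1$. That subspace is no closer to any row of $B$, and it misses one of $B_1,\dots,B_i$. So an empty bin is strictly better for every $B\in\mathcal B$.

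(ii) By (i) and Lemma A.2, $F(S_k)=\sum_{i>k}a_i$. Let $b$ be the bin of row $k$, and let $w\in\mathcal D_w$ have the least absolute value.

Just before a step $i>k$, bin $b$ contains row $k$ and no earlier row. Hence $\mu_b\le a_k$ and $m_b\ge w^2a_k$. Adding row $i$ to this bin with weight $w$ would lower $\mu_b$, and so raise $F$, by

$$(\mu_b-a_i)\,\frac{w^2a_i}{m_b+w^2a_i}\ \le\ (a_k-a_i)\,\frac{a_i}{a_k+a_i}\ =:\ \Delta_i.$$

The greedy choice has batch loss no larger than this move. Averaging Lemma A.1 over the batch therefore gives

$$(1-\delta)F(S_i)\le(1+\delta)\big(F(S_{i-1})+\Delta_i\big).$$

Since $\Delta_i\ge0$ and $\rho\ge1$, iterating yields $F(S_n)\le\rho^{n-k}\sum_{i>k}(a_i+\Delta_i)=\rho^{n-k}G$. □

Let $Z_i$ be the indicator that $S_r$ puts row $i$ in the same bin as some earlier row. Let $T=\sum_ia_iZ_i$.

**Lemma A.4 (The random sketch).** *We have $F(S_r)\ge T$ and $\mathbf E\,T=R$.*

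*Proof:* The mean $\mu_b$ of a non-empty bin is at most the squared norm of its first row. By Lemma A.2, $F(S_r)$ is at least the total squared norm of the rows that are not first in their bins, which is $T$. Finally, $\mathbf E Z_i=c_i$. □

*Proof of* **Theorem 3.1.** Lemmas A.1, A.3 and A.4 give

$$\mathcal L(S_r,A)\ge(1-\delta)T\qquad\text{and}\qquad\mathcal L(S_g,A)\le(1+\delta)\rho^{n-k}G.$$

Since $\rho^{-(n-k+1)}\ge(1-2\delta)^n\ge1-2n\delta=0.95$, we obtain

$$\mathcal L(S_r,A)\ \ge\ 0.95\,\frac TG\,\mathcal L(S_g,A).\tag{A.1}$$

Take expectations over $S_r$. □

It remains to estimate $R/G$ in the two models. By concavity of $1-e^{-x}$ on $[0,1]$,

$$c_i\ \ge\ 1-e^{-(i-1)/k}\ \ge\ 0.6\,\frac{i-1}k\qquad\text{for } i\le k.\tag{A.2}$$

*Proof of* **Theorem 3.2.** We may assume $d\ge n$, so the rows are almost surely linearly independent. The inner product of two independent uniform unit vectors has second moment $1/d$. Hence

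$$\mathbf E\,\delta(A)^2\le\mathbf E\|VV^\top-I\|_F^2\le n^2/d.$$

By convexity, the same bound holds for the square of the average defect over $\mathcal B$. Two applications of Markov's inequality show that the hypotheses of Theorem 3.1 fail with probability at most $3200n^4/d$.

Since $s<k$, we have $a_i=1$ for $i\ge k$, so $G=n-k$. Summing a geometric series gives $\sum_ic_i\ge n-k$. Together with (A.2), this gives

$$R=\sum_{i\le n}c_i+(\ell-1)\sum_{i\le s}c_i\ \ge\ n-k+\frac{0.3(\ell-1)s(s-1)}k,$$

which proves the first claim.

Under (3.1) we have $k\ge11$, so $s\ge7k/11$ and $s-1\ge6k/11$. Also $\ell-1\ge4en/(\alpha k)$, because $n>\alpha k$. Therefore

$$\frac RG\ \ge\ 1+0.3\cdot\frac{4e}\alpha\cdot\frac{42}{121}\ \ge\ 1+\frac{1.13}\alpha.\tag{A.3}$$

Finally, $0.95(1+1.13/\alpha)\ge1+1/\alpha$ for $\alpha<1$. □

*Proof of* **Theorem 3.3.** All defects are zero, so Theorem 3.1 applies. Rescale so that the rows of level $j$ have squared norm $4^{-j}$. Level $j$ then has total squared norm $2^{1-j}$, and it is preceded by $2^{j+1}-2$ or $2^{j+1}-4$ rows.

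Let row $k$ lie in level $q$, so that $k<2^{q+2}$, and put $x=2^{-q}$. At most $4/x-k$ rows of level $q$ come after row $k$, and each adds $x^2$ to $G$. Each row $i$ of a later level adds at most $2a_i$, for a total of at most $4x$. Thus

$$G\le8x-kx^2\le16/k.$$

For $1\le j<q$, the mean of $i-1$ over level $j$ is at least $3\cdot2^j-4.5$. By (A.2), this level adds to $R$ at least

$$2^{1-j}\cdot\frac{0.6\,(3\cdot2^j-4.5)}k=\frac{3.6-5.4\cdot2^{-j}}k.\tag{A.4}$$

Summing over these levels gives $R\ge3.6(q-2.5)/k\ge3.6(\log_2k-4.5)/k$. The theorem follows because $0.95\cdot3.6/16>0.21$. □

### A.2 Missing Proofs in Section 3: the complements

*Proof of* **Proposition 3.5.** For $i<j$,

$$\Pr[Z_i=Z_j=0]=\Big(1-\frac2k\Big)^{i-1}\Big(1-\frac1k\Big)^{j-i}\le\Pr[Z_i=0]\Pr[Z_j=0].$$

So the $Z_i$ have non-positive covariances, and $T_t=\sum_{i\ge t}a_iZ_i$ has variance at most $a_t\,\mathbf ET_t$. By Chebyshev's inequality, $T\ge T_t\ge0.99\,\mathbf ET_t$ except with probability $O(a_t/\mathbf ET_t)$.

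In the spiked model take $t=1$. Then $a_1=\ell$, and $\mathbf ET_1=R=\Omega(\ell k)$ by (A.2). The claim follows from (A.1), (A.3) and the inequality $0.99\cdot0.95(1+1.13/\alpha)\ge1+1/\alpha$.

In the Zipfian model we may assume that $k$ is large. With the notation of the previous proof, let $t$ be the first row of level $\lceil3q/4\rceil$. Then $a_t=O(k^{-3/2})$, and $\mathbf ET_t=\Omega((\log k)/k)$ by (A.4). The claim follows from (A.1) and $G\le16/k$. □

*Proof of* **Proposition 3.6.** By Lemma A.3(i), $S_g$ almost surely separates the first $k$ rows. For $i\le k$, the distance from $A_i$ to $\operatorname{rowsp}(S_gA)$ is at most the norm of the signed sum of the other rows in its bin. For $i>k$, it is at most $\|A_i\|_2$. Cross terms have mean zero, so

$$\mathbf E_A\mathcal L(S_g,A)\le2\sum_{i>k}a_i\le2G.$$

Now fix $S_r$ and absorb its signs into the rows of $A$. Suppose that row $i$ shares a bin with a row $j<i$. Let $u=A_i+A_j$, and let $z$ be the component of $A_i$ orthogonal to $u$.

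Condition on $u$ and on all rows other than $i$ and $j$. This determines $SA$, while the law of $z$ is rotation invariant in $u^\perp$. The projection of $\operatorname{rowsp}(SA)$ to $u^\perp$ has dimension at most $k$. Hence

$$\mathbf E\operatorname{dist}^2(A_i,\operatorname{rowsp}(SA))\ge\Big(1-\frac k{d-1}\Big)\mathbf E\|z\|_2^2.$$

The cosine $\tau$ between $A_i$ and $A_j$ is symmetric, with $\mathbf E\tau^2=1/d$. Averaging over the sign of $\tau$ and using the convexity of $1/x$, we get

$$\mathbf E\|z\|_2^2=\mathbf E\,\frac{a_ia_j(1-\tau^2)}{a_i+a_j+2\tau\sqrt{a_ia_j}}\ \ge\ \Big(1-\frac1d\Big)\frac{a_ia_j}{a_i+a_j}\ \ge\ \Big(1-\frac1d\Big)\frac{a_i}2.$$

Summing over the rows with $Z_i=1$ and averaging over $S_r$ gives $\mathbf E\mathcal L(S_r,A)\ge\frac12\big(1-\frac{k+1}d\big)R$. □

### A.3 Missing Proofs in Section 4

*Proof of* **Theorem 4.1.** Let $Q_C$ be the orthogonal projection of $\mathbb R^n$ that averages within the clusters of $C$. Then $\operatorname{cost}(C)=\|(I-Q_C)A\|_F^2$. Write $Q_{C^*}=YY^\top$, where $Y$ has at most $k$ orthonormal columns, and let $E=A-YY^\top A$. Thus $Y^\top E=0$ and $\|E\|_F^2=\operatorname{cost}(C^*)$.

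For fixed vectors $x,y$, expanding over the random signs gives the standard estimate

$$\mathbf E\big(\langle Sx,Sy\rangle-\langle x,y\rangle\big)^2=\frac1m\sum_{i<j}(x_iy_j+x_jy_i)^2\le\frac2m\|x\|_2^2\|y\|_2^2.$$

Sum this over pairs of columns and apply Markov's inequality. With the stated probability,

$$\|Y^\top S^\top SY-I\|_F\le\frac12\qquad\text{and}\qquad\|Y^\top S^\top SE\|_F^2\le\frac\varepsilon4\operatorname{cost}(C^*).\tag{A.5}$$

Let $P$ be the orthogonal projection onto any $W\supseteq\operatorname{rowsp}(SA)$, and let $N=A(I-P)$. By the Pythagorean theorem,

$$\operatorname{cost}(C)=\|(I-Q_C)AP\|_F^2+\|N\|_F^2-\|Q_CN\|_F^2.$$

The partition $C_W$ minimizes the first term, so $\operatorname{cost}(C_W)\le\operatorname{cost}(C^*)+\|Y^\top N\|_F^2$.

Finally, $SN=0$ and $N=YY^\top N+E(I-P)$. Multiplying the second identity by $Y^\top S^\top S$ gives

$$(Y^\top S^\top SY)\,Y^\top N=-Y^\top S^\top SE\,(I-P).$$

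By (A.5), $\|Y^\top N\|_F^2\le\varepsilon\operatorname{cost}(C^*)$. □
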